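# Projection Algorithms for Nonconvex Multiple-Set Split Feasibility Problems with Piecewise or Hidden Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonconvex multiple-set split feasibility problems in finite dimensions whose sets need not be semi-algebraic and need not meet transversally. Suppose that each set is a finite union of closed pieces, and that every choice of pieces through a solution $z$ either is semi-algebraic or becomes a convex problem after a $C^3$ change of coordinates. We prove that the inexact averaged projection algorithm with relative errors, started near $z$, has finite length and converges to a solution. If all pieces are convex, every run with a cluster point has finite length. For problems that become convex after a single $C^3$ change of coordinates, we also prove local convergence of the exact cyclic projection algorithm. The main tool is a geometric inequality for polygonal paths, which takes the place of the Kurdyka-Łojasiewicz inequality.

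**Keywords** multiple-set split feasibility problem; averaged projections; cyclic projections; unions of convex sets; hidden convexity; finite length

**MR(2020) Subject Classification** 90C26; 65K10; 49J52; 52A41

## 1. Introduction

The split feasibility problem goes back to Censor and Elfving [1], and its multiple-set version (MSFP) to Censor et al. [2]. Given nonempty closed sets $C_i\subset\mathbb R^n$, $Q_j\subset\mathbb R^m$ and a matrix $A\in\mathbb R^{m\times n}$, the MSFP asks for a point $x$ with

$$x\in C_i\quad(i=1,\dots,t),\qquad Ax\in Q_j\quad(j=1,\dots,r).\tag{1.1}$$

Building on Attouch, Bolte and Svaiter [3], Guo and Zhu [4] proved that an inexact averaged projection algorithm for (1.1) converges locally, with finite length, when all the sets are semi-algebraic and prox-regular.

Convergence proofs for nonconvex projection methods mostly use one of three tools. The first is transversality or an error bound [5, 6]. The second is the Kurdyka-Łojasiewicz (KL) inequality [3, 4, 7–9], which can fail even for smooth convex functions [10]. The third is Fejér monotonicity, which covers exact iterations on finite unions of convex sets [11, 12].

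Two natural situations escape these tools. In the first, a disjunctive constraint, such as a cardinality bound, is combined with general convex constraints, and the steps carry relative errors. In the second, the constraints are convex in nonlinear coordinates, such as logarithms, while the projections are Euclidean. In both cases the Fejér inequality acquires an error proportional to the step length. Summing these errors requires finite length, which is what we want to prove.

In this paper, we treat both situations and their combination.

- Theorem 4.3 gives local convergence of the inexact averaged projection algorithm for finite unions, provided each choice of pieces through the solution is semi-algebraic or convex in suitable $C^3$ coordinates. The coordinates may depend on the choice. For convex pieces, it also gives a global result.
- Theorem 4.5 extends the abstract convergence theorem of [3] from KL functions to finite minima of functions, each of which is either KL or convex in its own $C^1$ coordinates.
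- Theorem 5.2 gives local convergence of exact cyclic projections, for any number of sets, when the problem is convex in one system of $C^3$ coordinates.

These results rest on the following inequality and a stable version of it. If a polygonal path $x_1,\dots,x_m$ in $\mathbb R^n$ has length $L$ and diameter $D$, then

$$\sum_{k<m}\operatorname{dist}\big(x_k,\operatorname{conv}\{x_{k+1},\dots,x_m\}\big)\le K_nL^{1-1/\omega_n}D^{1/\omega_n},\qquad \omega_n:=2^n(n+1)!,\tag{1.2}$$

where $K_n$ depends only on $n$.

The closest earlier work concerns the length of self-contracted curves and their relaxations [13–16]. Böhm and Daniilidis [17] used it to obtain finite length for exact averaged projections onto convex sets. From this literature, in particular [16, Section 3], we borrow the idea of making separating directions strict and reducing them to a finite net. Those results impose a condition at every point of the curve. Inequality (1.2) imposes none, so it can be applied separately to the iterates that use each piece, however the pieces alternate.

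Section 2 collects definitions and Section 3 proves the length inequality. Sections 4 and 5 treat the averaged and the cyclic algorithm.

## 2. Preliminaries

We write $d_S$ for the distance to a closed set $S$, $P_S$ for the possibly multivalued projection, $B(z,\delta)$ for an open ball, and $\partial$ for the limiting subdifferential [18]. For a sequence $\{x^k\}$ we put $s_k:=\|x^{k+1}-x^k\|$. The sequence has finite length if $\sum_k s_k<\infty$.

With $p:=t+r$, we write (1.1) as the system

$$A_ix\in S_i,\qquad i=1,\dots,p,\tag{2.1}$$

where $(A_i,S_i)$ runs through the pairs $(I,C_i)$ and $(A,Q_j)$. Its proximity function is

$$f(x):=\frac12\sum_{i=1}^p d_{S_i}^2(A_ix).\tag{2.2}$$

**Definition 2.1** *A system of the form (2.1) is convexifiable at a solution $z$ if there are a $C^3$ diffeomorphism $\Phi$ defined near $z$, $C^3$ diffeomorphisms $\Psi_i$ defined on open neighborhoods $V_i$ of $A_iz$, closed convex sets $D_i$ and affine maps $B_i$ such that*

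$$S_i\cap V_i=\Psi_i^{-1}(D_i),\qquad \Psi_i(A_ix)=B_i(\Phi(x))\quad\text{for }x\text{ near }z.$$

When $A_i=I$, one can take $\Psi_i=\Phi$. The algorithms below never use these maps.

**Definition 2.2** *Suppose that each $S_i$ is given as a finite union of nonempty closed sets, called pieces. A branch is a system $A_ix\in S_i'$, $i=1,\dots,p$, in which $S_i'$ is a piece of $S_i$. It passes through $z$ if $z$ solves it.*

**Example 2.3** (i) If all pieces are convex, every branch is convexifiable at each of its solutions. This covers arbitrary closed convex constraints combined with cardinality or complementarity constraints. It also covers dose-volume constraints, which allow a prescribed number of entries of $Ax$ to exceed a bound.

(ii) Let $A_i=I$ and $S_i=F^{-1}(D_i)$, where $F$ is $C^3$, $DF(z)$ is surjective, and the $D_i$ are closed convex sets containing $F(z)$. Completing $F$ to a local diffeomorphism shows that the system is convexifiable at $z$. The sets $D_i$ may touch to infinite order.

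**Definition 2.4** *Let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be finite at $z$, and let $W:\mathbb R^n\rightrightarrows\mathbb R^n$.*

*(K) The pair $(g,W)$ is of type (K) at $z$ if there are $\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to\mathbb R_+$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that*

$$\varphi'(g(x)-g(z))\,\|w\|\ge1$$

*for all $x$ near $z$ with $g(z)<g(x)<g(z)+\eta$ and all $w\in W(x)$.*

*(C) The pair is of type (C) at $z$ if for every $\varepsilon>0$ there is a neighborhood $U$ of $z$ such that*

$$g(y)\ge g(x)+\langle w,y-x\rangle-\varepsilon\|w\|\|y-x\|\tag{2.3}$$

*for all $x,y\in U$ with $g(y)\le g(x)<+\infty$ and all $w\in W(x)$.*

For $W=\partial g$, type (K) is the KL property.

**Lemma 2.5** ([19]; see also [3, Section 2]) *A proper lower semicontinuous semi-algebraic function has the KL property at every point where its subdifferential is nonempty.*

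## 3. A length inequality for polygonal paths

We begin with the key lemma.

**Lemma 3.1** *For each integer $n\ge0$ there is $\gamma_n\in(0,\frac12]$ with the following property. Let $\sigma\in(0,1]$, $c=c_n(\sigma):=\gamma_n\sigma^{\omega_n}$ and $L>0$. Let $\tau_1\le\dots\le\tau_m\le\tau_1+L$, and let $u_k,\nu_k\in\mathbb R^n$ and $d_k\ge0$ satisfy $\|\nu_k\|\le1$ and*

$$\|u_j-u_k\|\le\tau_j-\tau_k,\qquad \langle\nu_k,u_j-u_k\rangle\ge d_k-c(\tau_j-\tau_k)\qquad(k<j).\tag{3.1}$$

*If $\sum_kd_k\ge\sigma L$, then there are $i\le k$ such that*

$$\langle\nu_k,u_k-u_i\rangle+d_k\ge cL.\tag{3.2}$$

**Proof** We use induction on $n$. For $n=0$ take $c=\sigma/2$. Then (3.1) gives $\sum_{k<m}d_k\le cL$, so $d_m\ge cL$.

For $n\ge1$, put

$$\theta:=\tfrac12c_{n-1}(\sigma/4),\qquad \rho:=\frac{\theta^2}{10n},\qquad J:=(5/\rho)^n,\qquad c:=\frac{\theta^2}{16J}.$$

Since $\omega_n=(2n+2)\omega_{n-1}$, the number $c$ has the stated form. Also $\theta\le\sigma/4$ and $c\le\theta/2$.

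*Step 1: blocks.* Call a set of indices flat if some unit vector $\xi$ satisfies $|\langle\nu_k,\xi\rangle|\le\theta$ for all $k$ in the set. Cut $1,\dots,m$ into consecutive blocks, ending each block as soon as it ceases to be flat. Only the final block can be flat, and every block is flat once its last index is removed.

For a block $B$, let $\ell_B$ be the difference between its last and first values of $\tau$, and put $L_B:=\frac2\sigma\sum_{k\in B}d_k$. Call $B$ dense if $L_B>\ell_B$. Since $\sum_BL_B\ge2L$ and $\sum_B\ell_B\le L$,

$$\sum_{B\text{ dense}}L_B\ge L.\tag{3.3}$$

We claim that every dense block contains indices $i_B\le k_B$ with

$$\langle\nu_{k_B},u_{k_B}-u_{i_B}\rangle+d_{k_B}\ge\theta L_B.\tag{3.4}$$

If its last index $k$ has $d_k\ge\sigma L_B/4$, take $i_B=k_B=k$. Otherwise the remaining indices form a flat set, with unit vector $\xi$ say, on which the $d_k$ sum to at least $\sigma L_B/4$. Project their $u_k$ and $\nu_k$ onto $\xi^\perp$. This changes $\langle\nu_k,u_j-u_k\rangle$ by at most $\theta|\tau_j-\tau_k|$.

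Since $c+\theta\le2\theta=c_{n-1}(\sigma/4)$, the induction hypothesis applies with $\sigma/4$ and $L_B$. It gives the lower bound $2\theta L_B$ for the projected vectors. Undoing the projection costs at most $\theta L_B$, which proves (3.4).

If the final block is flat and dense with $L_B\ge L/2$, then (3.4) gives (3.2). By (3.3), we may therefore assume that the numbers $L_B$ of the dense nonflat blocks sum to at least $L/2$.

*Step 2: a strictly separating direction.* Fix a dense nonflat block $B$. For an index $j$ after $B$, write $h:=u_j-u_{i_B}$ and $\zeta:=c(\tau_j-\tau_{i_B})$. By (3.1), (3.4) and $\ell_B<L_B$,

$$\langle\nu_{k_B},h\rangle\ge\theta L_B-\zeta,\qquad \langle\nu_l,h\rangle\ge-2L_B-\zeta\quad(l\in B).\tag{3.5}$$

The vectors $\nu_l$, $l\in B$, span $\mathbb R^n$. Choose $l_1,\dots,l_n\in B$ maximizing $|\det(\nu_{l_1},\dots,\nu_{l_n})|$. By Cramer's rule, every $\nu_l$ with $l\in B$ is a combination of these vectors with coefficients in $[-1,1]$. As $B$ is not flat, it follows that $\sum_{s=1}^n|\langle\nu_{l_s},h\rangle|\ge\theta\|h\|$.

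If $Z\ge0$ and $X\ge-Z$, then $X\ge|X|-2Z$. Hence the mean $\bar\nu$ of the $\nu_{l_s}$ satisfies

$$\langle\bar\nu,h\rangle\ge\frac\theta n\|h\|-4L_B-2\zeta.$$

For $\mu_B:=(1-\frac\theta{10})\nu_{k_B}+\frac\theta{10}\bar\nu$, this and (3.5) give

$$\langle\mu_B,u_j-u_{i_B}\rangle\ge\frac\theta2L_B+\rho\|u_j-u_{i_B}\|-2c(\tau_j-\tau_{i_B}).\tag{3.6}$$

*Step 3: summation.* The unit ball can be partitioned into at most $J$ sets of diameter at most $\rho$. So there are dense nonflat blocks $B_1,\dots,B_q$, in increasing order, whose vectors $\mu_B$ lie in one of these sets and which satisfy $\sum_sL_{B_s}\ge L/(2J)$.

If $L_{B_q}\ge\theta L/(16J)$, then (3.4) gives (3.2). Otherwise $q\ge2$. For $s<q$, apply (3.6) with $B=B_s$ and $j=i_{B_{s+1}}$. The term containing $\rho$ pays for replacing $\mu_{B_s}$ by $\mu_{B_q}$. Summing, we get

$$\langle\mu_{B_q},u_{i_{B_q}}-u_{i_{B_1}}\rangle\ge\frac\theta2\Big(\frac L{2J}-L_{B_q}\Big)-2cL.$$

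Since $\mu_{B_q}$ is a convex combination of the $\nu_k$ with $k\in B_q$, one of these vectors satisfies the same inequality. For this $k$ we have $\|u_k-u_{i_{B_q}}\|\le L_{B_q}$, and so

$$\langle\nu_k,u_k-u_{i_{B_1}}\rangle\ge\frac{\theta L}{4J}-2L_{B_q}-2cL\ge\frac{\theta L}{8J}-2cL\ge cL.$$

This proves (3.2). □

**Corollary 3.2** *Inequality (1.2) holds with $K_n=(2/\gamma_n)^{1/\omega_n}$.*

**Proof** Let $d_k$ be the $k$th distance in (1.2), with $d_m=0$. Let $\nu_k$ be the unit vector from $x_k$ toward its projection onto the convex hull, or $0$ if $d_k=0$. If $\sum d_k>0$, apply Lemma 3.1 with $u_k=x_k$, the arclength parameters $\tau_k$, and $\sigma=\sum d_k/L\le1$. The left side of (3.2) is at most $2D$, so $\gamma_n\sigma^{\omega_n}L\le2D$. □

The next lemma replaces the diameter by the initial distance to a reference point.

**Lemma 3.3** *Let $K\ge1$, let $N\ge1$ be an integer, and put $\varepsilon:=c_n(1/(4KN))$ and $\Lambda:=\exp(2/\varepsilon)$. Let $z,x^0,\dots,x^T\in\mathbb R^n$, let $R_0\ge\|x^0-z\|$ be positive, and put $R_k:=R_0+\sum_{i<k}s_i$. Let $I_1,\dots,I_N$ be disjoint subsets of $\{0,\dots,T\}$. Suppose that for each $l$ and $k\in I_l$ there are a unit vector $\nu_k$ and $d_k\ge0$ with*

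$$\langle\nu_k,y-x^k\rangle\ge d_k-\varepsilon\|y-x^k\|\quad\text{for all }y\in\{z\}\cup\{x^j:j\in I_l,\ j>k\}.\tag{3.7}$$

*If*

$$\log\frac{R_T}{R_0}\le K\Big(1+\sum_{l=1}^N\sum_{k\in I_l}\frac{d_k}{R_k}\Big),\tag{3.8}$$

*then $R_T\le\Lambda R_0$.*

**Proof** Put $u_k:=(x^k-z)/R_k$, $\tau_k:=2\log(R_k/R_0)$ and $L:=\tau_T$. Then $\|u_k\|\le1$. For $k<j$ and $\lambda:=R_k/R_j$,

$$R_k(u_j-u_k)=\lambda(x^j-x^k)+(1-\lambda)(z-x^k).$$

Each term on the right has norm at most $(1-\lambda)R_k$, and $2(1-\lambda)\le\tau_j-\tau_k$. By (3.7), condition (3.1) therefore holds on each $I_l$, with $c=\varepsilon$ and with $d_k/R_k$ in place of $d_k$.

We must show that $L\le4/\varepsilon$. This is clear if $L<4K$. Otherwise (3.8) gives $\sum_{k\in I_l}d_k/R_k\ge L/(4KN)$ for some $l$, and Lemma 3.1 applies to $I_l$. Taking $y=z$ in (3.7) shows that $d_k/R_k\le2$. The left side of (3.2) is thus at most $4$, and $\varepsilon L\le4$. □

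## 4. Inexact averaged projection algorithm for MSFP (1.1)

We need two lemmas before stating the algorithm. The first concerns descent sequences that switch freely among finitely many functions. The terms of type (K) in its proof are handled as in [3].

**Lemma 4.1** *Let $a,b>0$. For $l=1,\dots,N$, let $(g_l,W_l)$ be of type (K) or (C) at $z$, with a common value $g_l(z)=f^*$. Then there are $\Lambda\ge1$ depending only on $n,N,b/a$, numbers $\delta_0,\eta>0$, and a continuous function $\psi:[0,\eta)\to\mathbb R_+$ with $\psi(0)=0$, such that the following holds.*

*Let $0<\delta\le\delta_0$, and let $x^k\in\mathbb R^n$ and $f_k\in[f^*,f^*+\eta)$ satisfy:*

*(i) $f_{k+1}+as_k^2\le f_k$ for all $k\ge0$;*

*(ii) whenever $k\ge1$ and $x^k\in B(z,\delta)$, there are $l(k)$ and $w^k\in W_{l(k)}(x^k)$ with $g_{l(k)}(x^k)=f_k$ and $\|w^k\|\le b\max\{s_{k-1},s_k\}$;*

*(iii) $R_0:=\|x^0-z\|+\sqrt{(f_0-f^*)/a}+\psi(f_0-f^*)<\delta/\Lambda$.*

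*Then $\{x^k\}\subset B(z,\delta)$, $\sum_ks_k\le\Lambda R_0$ and $f_k\to f^*$. If all pairs are of type (C), one can take $\psi=0$.*

**Proof** We may assume that $f^*=0$ and $R_0>0$. Assign one type to each pair, choosing (C) when possible. Put $K:=2+2b/a$, and take $\varepsilon,\Lambda$ from Lemma 3.3. Choose $\delta_0,\eta$ so that the inequalities of Definition 2.4 hold on $B(z,\delta_0)$ with this $\varepsilon$. Let $\psi$ be the sum of the functions $\varphi_l$ of the pairs of type (K).

Define $R_k$ as in Lemma 3.3, and suppose that $x^0,\dots,x^{T-1}\in B(z,\delta)$. Let $1\le k<T$. If $s_k=0$, put $d_k:=0$. If $s_k>0$, then $f_k>0$, and hence $w^k\ne0$; for type (C) this follows from (2.3) with $y=z$. In this case put

$$d_k:=\frac{f_k-f_{k+1}}{\|w^k\|},\qquad \nu_k:=-\frac{w^k}{\|w^k\|}.$$

By (i) and (ii), $s_k^2\le\frac bad_k\max\{s_{k-1},s_k\}$, so $s_k\le\frac12s_{k-1}+\frac bad_k$. Divide by $R_k\ge R_{k-1}$ and sum. Since $s_0\le R_0$,

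$$\log\frac{R_T}{R_0}\le\sum_{k<T}\frac{s_k}{R_k}\le2+\frac{2b}a\sum_{1\le k<T}\frac{d_k}{R_k}.\tag{4.1}$$

If $l(k)$ is of type (K), concavity gives $d_k\le\psi(f_k)-\psi(f_{k+1})$. These indices contribute at most $\psi(f_0)/R_0\le1$ to the last sum.

For $l$ of type (C), let $I_l:=\{1\le k<T:l(k)=l,\ s_k>0\}$. For the other $l$, let $I_l:=\emptyset$. If $k\in I_l$, every point $y$ in (3.7) satisfies $g_l(y)\le f_{k+1}$. So (2.3) gives (3.7), while (4.1) gives (3.8). By Lemma 3.3,

$$\|x^T-z\|\le R_T\le\Lambda R_0<\delta.$$

Induction on $T$ proves the first two assertions.

In particular, $w^k\to0$. Some $l$ occurs infinitely often. If it is of type (C), then $f_k\le2\delta\|w^k\|$ at these indices. If it is of type (K) and $f_\infty:=\lim f_k>0$, then $\|w^k\|\ge1/\varphi_l'(f_\infty)$ at these indices, which is impossible. Hence $f_k\to0$. □

The second lemma describes the residuals of a convexifiable system. It has a parallel form, used here, and a serial form, used in Section 5. For a point $x$, define

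$$q_i(x):=P_{S_i}(A_ix_{(i)}),\qquad v_i(x):=A_ix_{(i)}-q_i(x).$$

In the *parallel form*, $x_{(i)}:=x$ for all $i$. In the *serial form*, we assume $\|A_i\|^2<2$ and put $x_{(1)}:=x$ and $x_{(i+1)}:=x_{(i)}-A_i^Tv_i(x)$. In both forms, let

$$v(x):=(v_1(x),\dots,v_p(x)),\quad w(x):=\sum_iA_i^Tv_i(x),\quad e(x):=\|v(x)\|,\quad s(x):=\|w(x)\|.$$

Then $q_i(x)=A_ix-(Gv(x))_i$ for a fixed linear map $G$. In the parallel form $G=I$, and we put $\kappa:=1$. In the serial form $(Gv)_i=v_i+A_i\sum_{l<i}A_l^Tv_l$, and we put $\kappa:=1-\frac12\max_i\|A_i\|^2>0$. In the serial form, every vector $v$ satisfies

$$\langle v,Gv\rangle=\|v\|^2-\frac12\sum_i\|A_i^Tv_i\|^2+\frac12\Big\|\sum_iA_i^Tv_i\Big\|^2\ge\kappa\|v\|^2+\frac12\Big\|\sum_iA_i^Tv_i\Big\|^2.\tag{4.2}$$

From now on, $K$ denotes a constant that may change from line to line. It does not increase when the neighborhood of $z$ shrinks.

**Lemma 4.2** *Let (2.1) be convexifiable at $z$. In both forms, $v$ is single-valued and Lipschitz near $z$, and $v(z)=0$. For $x,y$ near $z$, with $h:=y-x$ and $\Delta:=v(y)-v(x)$,*

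$$e(x)^2\le\frac4\kappa\,s(x)\|x-z\|,\tag{4.3}$$

$$\langle w(x),h\rangle-\langle v(x),G\Delta\rangle\le K\big(s(x)\|h\|^2+e(x)\|h\|\|\Delta\|\big).\tag{4.4}$$

*Moreover, for every $\varepsilon>0$ there is a neighborhood of $z$ in which $e(y)\le e(x)$ implies*

$$\langle w(x),x-y\rangle\ge\langle v(x),G(v(x)-v(y))\rangle-\varepsilon s(x)\|x-y\|.\tag{4.5}$$

**Proof** Define

$$E(x,h):=D\Phi(x)^{-1}\big(\Phi(x+h)-\Phi(x)\big)-h=\int_0^1(1-\lambda)D\Phi(x)^{-1}D^2\Phi(x+\lambda h)[h,h]\,d\lambda,$$

and define $E_i$ from $\Psi_i$ in the same way. Since the maps are $C^3$, we have locally, with $H:=\|h\|+\|h'\|$,

$$\|E(x,h)\|\le K\|h\|^2,\qquad \|E(x,h)-E(x',h')\|\le K\big(H\|h-h'\|+H^2\|x-x'\|\big).\tag{4.6}$$

The same bounds hold for $E_i$. The identity $\Psi_i\circ A_i=B_i\circ\Phi$ and its derivative give

$$E_i(A_ix,A_ih)=A_iE(x,h).\tag{4.7}$$

Let $u$ and $q'\in S_i$ be near $A_iz$, and let $q\in P_{S_i}(u)$. The curve $\Psi_i^{-1}((1-\lambda)\Psi_i(q)+\lambda\Psi_i(q'))$, $0\le\lambda\le1$, lies in $S_i$. Differentiating its squared distance to $u$ at $\lambda=0$ gives

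$$\langle u-q,\ q'-q+E_i(q,q'-q)\rangle\le0.\tag{4.8}$$

If also $q'\in P_{S_i}(u')$ with $u'$ near $A_iz$, add the corresponding inequality at $q'$ and use (4.6). This gives $\frac12\|q'-q\|^2\le\langle u'-u,q'-q\rangle$. So $P_{S_i}$ is single-valued and Lipschitz near $A_iz$, and the assertions about $v$ follow.

Put $h_i:=q_i(y)-q_i(x)=A_ih-(G\Delta)_i$. Then

$$\|h_i\|\le K\|h\|,\qquad \|h_i-A_ih\|\le K\|\Delta\|,\qquad \|q_i(x)-A_ix\|\le Ke(x).$$

By (4.6) and (4.7),

$$\|E_i(q_i(x),h_i)-A_iE(x,h)\|\le K\big(\|h\|\|\Delta\|+e(x)\|h\|^2\big).$$

By (4.8), $\langle v_i(x),h_i+E_i(q_i(x),h_i)\rangle\le0$. When we sum over $i$, the leading curvature terms combine into $\langle w(x),E(x,h)\rangle$. Therefore

$$\langle w(x),h\rangle-\langle v(x),G\Delta\rangle\le K\big(s(x)\|h\|^2+e(x)\|h\|\|\Delta\|+e(x)^2\|h\|^2\big).\tag{4.9}$$

For $y=z$ we have $\Delta=-v(x)$, and the left side is at least $\kappa e(x)^2-s(x)\|x-z\|$. Absorbing the small terms gives (4.3). In particular, $e(x)^2\le s(x)$ near $z$, so (4.9) implies (4.4).

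Finally, if $e(y)\le e(x)$, then $\|\Delta\|\le2e(x)$. By (4.3), the right side of (4.4) is then at most $Ks(x)\|h\|(\|h\|+\|x-z\|)$. This proves (4.5). □

We now recall the algorithm of [4], keeping only the restriction on the parameters that we need.

**Inexact Averaged Projection Algorithm:** Choose $\beta,M>0$ and $\alpha$ such that

$$a:=\frac{1-\alpha}\beta-\frac{t+r\|A\|^2}2>0.$$

Given $x^k$, choose any $q_i^k\in P_{S_i}(A_ix^k)$ and set

$$x^{k+1}=x^k-\beta w^k+\epsilon^k,\qquad w^k:=\sum_{i=1}^pA_i^T(A_ix^k-q_i^k),\tag{4.10}$$

where the errors satisfy

$$\langle\epsilon^k,x^{k+1}-x^k\rangle\le\alpha s_k^2,\qquad \|\epsilon^k\|\le Ms_k.\tag{4.11}$$

**Theorem 4.3** *Let each $S_i$ be a finite union of nonempty closed pieces, and let $\{x^k\}$ satisfy (4.10) and (4.11).*

*(i) Let $z$ solve (1.1), and suppose that every branch through $z$ either consists of semi-algebraic sets or is convexifiable at $z$. If $x^0$ is sufficiently close to $z$, then $\{x^k\}$ has finite length and converges to a solution of (1.1).*

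*(ii) If, in (i), all branches through $z$ are convexifiable at $z$, then*

$$\sum_ks_k\le C\|x^0-z\|\qquad\text{and}\qquad f(x^k)=o(1/k).$$

*Here $C$ depends only on $n$, the number of branches, $t+r\|A\|^2$, $\alpha$, $\beta$ and $M$.*

*(iii) Suppose that all pieces are convex. Let $x^0$ be arbitrary, and do not assume that (1.1) has a solution. Then either $\|x^k\|\to\infty$, or $\{x^k\}$ has finite length and converges to a fixed point of the exact, possibly multivalued, iteration. The first case cannot occur if some $C_i$ is bounded.*

**Proof** Since $f(y)\le\frac12\sum_i\|A_iy-q_i^k\|^2$ for every $y$,

$$f(x^{k+1})\le f(x^k)+\langle w^k,x^{k+1}-x^k\rangle+\frac{t+r\|A\|^2}2s_k^2.$$

Together with (4.10) and (4.11), this gives

$$f(x^{k+1})+as_k^2\le f(x^k),\qquad \|w^k\|\le bs_k,\qquad b:=\frac{1+M}\beta.\tag{4.12}$$

To a branch $(S_i')$ associate its proximity function $g$ and the map

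$$W(x):=\Big\{\sum_iA_i^T(A_ix-q_i):\ q_i\in P_{S_i'}(A_ix)\Big\}.$$

At step $k$, choose pieces containing the points $q_i^k$. The resulting branch satisfies $g(x^k)=f(x^k)$ and $w^k\in W(x^k)$.

(i) Since $\|q_i^k-A_iz\|\le2\|A_i(x^k-z)\|$ and the pieces are closed, the chosen branch passes through $z$ whenever $x^k$ is near $z$. We check that each branch through $z$ gives a pair of type (C) or (K).

For a convexifiable branch, use the parallel form of Lemma 4.2. Here $g=e^2/2$ and $\langle v(x),v(x)-v(y)\rangle\ge g(x)-g(y)$. So (4.5) shows that $(g,W)$ is of type (C).

For a semi-algebraic branch, let $F(x,q):=\frac12\sum_i\|A_ix-q_i\|^2$ if $q_i\in S_i'$ for all $i$, and $F(x,q):=+\infty$ otherwise. If $q_i\in P_{S_i'}(A_ix)$, then $A_ix-q_i$ is a proximal normal to $S_i'$ at $q_i$. Hence $F(x,q)=g(x)$ and $(w,0)\in\partial F(x,q)$ for the corresponding $w\in W(x)$. Also $q_i\to A_iz$ as $x\to z$. Lemma 2.5, applied at the minimizer $(z,(A_iz)_i)$ of $F$, shows that $(g,W)$ is of type (K).

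By (4.12), Lemma 4.1 applies with $f_k=f(x^k)$ and $f^*=0$ when $x^0$ is near $z$. So the length is finite and $f(x^k)\to0$. As $f$ is continuous, the limit is a solution.

(ii) Here $\psi=0$ and $f(x^0)\le\frac12(t+r\|A\|^2)\|x^0-z\|^2$, so Lemma 4.1 gives the length bound. By (2.3) with $y=z$, we have $f(x^k)\le2\delta bs_k$. Thus $f(x^k)$ is nonincreasing and summable, and hence is $o(1/k)$.

(iii) If $\|x^k\|\not\to\infty$, there is a cluster point $z$, and $f(x^k)\downarrow f(z)$. By continuity, only branches with $g(z)=f(z)$ are chosen near $z$. Each $g$ is convex and differentiable with $W=\{\nabla g\}$, so each pair is of type (C). Apply Lemma 4.1 to a tail that starts sufficiently close to $z$. The length is finite, and $x^k\to z$.

Some branch is chosen infinitely often. It satisfies $g(z)=f(z)$, and $\nabla g(z)=0$ by (4.12). The first equality means that the nearest points to $A_iz$ in its pieces are also nearest points in the sets $S_i$. So $z$ is a fixed point. Finally, if some $C_i$ is bounded, then $f$ is coercive and $\{x^k\}$ is bounded. □

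With one semi-algebraic piece per set, part (i) recovers the local convergence theorem of [4]. The next example shows that the hypothesis cannot be imposed on each set separately, even for prox-regular sets.

**Example 4.4** Let $\chi(u):=c\exp(-1/|u|)(1+9\sin^2(u^{-2}))$ and $\chi(0):=0$, with $c>0$ so small that $|\chi''|\le1$. Consider the two constraints

$$C_1:=\{(u,y):y\le u^2\},\qquad C_2:=\{(u,y):y\ge u^2+\chi(u)\}.$$

The first set is semi-algebraic and the second is convex. Each is a half-plane in its own smooth coordinates, and $C_1\cap C_2=\{0\}$.

Near $0$ both boundaries are 1-Lipschitz graphs. Therefore $f(u,y)\ge\chi(u)^2/8$, while $f(u,u^2)\le\chi(u)^2/2$. Take two consecutive small positive points where $\sin^2(u^{-2})=1$. At the zero of the sine between them, $\chi$ is less than half its value at either point. Hence $f$ has a local minimizer with positive value in the strip between them. These minimizers tend to $0$, and they are infeasible fixed points of the exact algorithm.

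Lemma 4.1 also extends the abstract theorem [3, Theorem 2.9].

**Theorem 4.5** *Let $F=\min\{g_1,\dots,g_N\}$, where the $g_l$ are proper lower semicontinuous functions on $\mathbb R^n$, and let $a,b>0$. Suppose that $\{x^k\}$ satisfies:*

*(H1) $F(x^{k+1})+as_k^2\le F(x^k)$ for all $k$;*

*(H2) for all $k$, some $w^{k+1}\in\partial F(x^{k+1})$ has $\|w^{k+1}\|\le bs_k$;*

*(H3) $x^{k_j}\to z$ and $F(x^{k_j})\to F(z)$ along a subsequence.*

*Assume that each $g_l$ with $g_l(z)=F(z)$ either has the KL property at $z$, or equals $h_l\circ\Phi_l$ near $z$, where $h_l$ is proper, lower semicontinuous and convex and $\Phi_l$ is a $C^1$ diffeomorphism. Then $\{x^k\}$ has finite length, $x^k\to z$, and $0\in\partial F(z)$.*

**Proof** Suppose that $g_l=h_l\circ\Phi_l$. By the chain rule [18, Exercise 10.7], each $w\in\partial g_l(x)$ has the form $D\Phi_l(x)^Tu$ with $u\in\partial h_l(\Phi_l(x))$. Hence

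$$g_l(y)\ge g_l(x)+\big\langle w,D\Phi_l(x)^{-1}(\Phi_l(y)-\Phi_l(x))\big\rangle.$$

The last vector equals $y-x+o(\|y-x\|)$ as $x,y\to z$. So $(g_l,\partial g_l)$ is of type (C).

A Fréchet subgradient of $F$ at a point is a Fréchet subgradient of every $g_l$ attaining the minimum there. Pass to limits along a subsequence with fixed $l$ and use lower semicontinuity. This shows that every $w\in\partial F(x)$ belongs to $\partial g_l(x)$ for some $l$ with $g_l(x)=F(x)$.

By (H1) and (H3), $F(x^k)\downarrow F(z)$. By lower semicontinuity, indices with $g_l(z)>F(z)$ do not occur when $k$ is large and $x^k$ is near $z$. So Lemma 4.1 applies to a tail starting at a suitable $x^{k_j}$. This gives finite length and $x^k\to z$. Since $w^k\to0$ and $F(x^k)\to F(z)$, we have $0\in\partial F(z)$. □

## 5. Cyclic projection algorithm for MSFP (1.1)

We now treat the constraints one at a time.

**Cyclic Projection Algorithm:** Choose $\beta_i>0$ with $\beta_i\|A_i\|^2<2$, and iterate

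$$x^{k+1}=\mathcal T(x^k),\qquad \mathcal T:=\mathcal T_p\circ\dots\circ\mathcal T_1,\qquad \mathcal T_i(x):=x-\beta_iA_i^T\big(A_ix-P_{S_i}(A_ix)\big).\tag{5.1}$$

For $A_i=I$ and $\beta_i=1$, this is the classical method of cyclic projections.

Replacing $(A_i,S_i)$ by $(\sqrt{\beta_i}A_i,\sqrt{\beta_i}S_i)$ preserves convexifiability and changes $f$ by at most a constant factor. In the proofs we may therefore assume that $\beta_i=1$. Then $\mathcal T(x)=x-w(x)$ in the serial form of Lemma 4.2. By (4.3), a point $x$ near $z$ is a solution if and only if $e(x)=0$, and if and only if $s(x)=0$.

We have no descent inequality for $f$ along (5.1). We use the decrease of the step length instead.

**Lemma 5.1** *Let (2.1) be convexifiable at $z$. For $x,y$ near $z$,*

$$\|\mathcal T(y)-\mathcal T(x)\|^2\le\big(1+K(s(x)+s(y))\big)\|y-x\|^2-\kappa\|v(y)-v(x)\|^2.\tag{5.2}$$

*Moreover, there is $c_*>0$ such that every nonsolution $x$ near $z$ satisfies*

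$$s(\mathcal T(x))\le s(x)-c_*\frac{s(x)^3}{e(x)^2}.\tag{5.3}$$

**Proof** Add (4.4) for the pairs $(x,y)$ and $(y,x)$. By (4.2), the left side of the sum is

$$\langle w(x)-w(y),h\rangle+\langle\Delta,G\Delta\rangle\ge\tfrac12\|\mathcal T(y)-\mathcal T(x)\|^2-\tfrac12\|h\|^2+\kappa\|\Delta\|^2.$$

By Young's inequality and $e^2\le s$, the right side is at most $\frac\kappa2\|\Delta\|^2+K(s(x)+s(y))\|h\|^2$. This proves (5.2).

Now take $y=\mathcal T(x)$, and write $s=s(x)$ and $e=e(x)$. We have $s\le Ke$. By Lipschitz continuity, $s(y)\le Ks$ and $e(y)\le Ke$. So (5.2) gives

$$s(y)^2\le s^2+Ks^3-\kappa\|\Delta\|^2.\tag{5.4}$$

Since $x-y=w(x)$, inequality (4.4) for $(y,x)$ gives $\langle w(y),w(x)\rangle\le K(s^3+e\|\Delta\|)$. Also $\|w(y)-w(x)\|\le K\|\Delta\|$. Therefore $s^2\le K(s^3+e\|\Delta\|)$, and so $\|\Delta\|\ge s^2/(Ke)$ near $z$.

Insert this into (5.4). By (4.3), $s/e^2\ge\kappa/(4\|x-z\|)$, so the term $Ks^3$ can be absorbed near $z$. We obtain $s(y)^2\le s^2(1-2c_*s^2/e^2)$ for some $c_*>0$. Taking square roots gives (5.3). □

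**Theorem 5.2** *Let MSFP (1.1) be convexifiable at a solution $z$. There are $C>0$ and a neighborhood of $z$ such that, for every $x^0$ in it, (5.1) defines a unique sequence. This sequence converges to a solution, and*

$$\sum_k\|x^{k+1}-x^k\|\le C\|x^0-z\|,\qquad f(x^k)=o(1/k).$$

*The limit is a Lipschitz function of $x^0$.*

**Proof** Put

$$\theta:=\frac\kappa{2\|G\|}\le\frac12,\qquad \sigma:=\min\Big\{1,\frac{\kappa c_*\theta^2}4\Big\},\qquad c:=c_n(\sigma),\qquad \varepsilon:=\frac c8.$$

Choose a ball $U$ centered at $z$ on which Lemmas 4.2 and 5.1 hold with this $\varepsilon$. If an iterate is a solution, the sequence is constant from then on. So suppose that $x^0,\dots,x^{T-1}$ are nonsolutions in $U$. Write $e_k:=e(x^k)$ and $L:=\sum_{k<T}s_k$.

*Step 1: marked indices.* Mark the index $T-1$. Whenever $k$ is marked, also mark the largest $j<k$ with $e_j>e_k/\theta$, if there is one.

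Let $k$ be marked, and let $y$ be either $z$ or a later marked iterate. Then $e(y)\le\theta e_k$, so

$$\langle v(x^k),G(v(x^k)-v(y))\rangle\ge\frac\kappa2e_k^2.$$

With $\nu_k:=-w(x^k)/s_k$ and $d_k:=\kappa e_k^2/(2s_k)$, inequality (4.5) becomes

$$\langle\nu_k,y-x^k\rangle\ge d_k-\varepsilon\|y-x^k\|.\tag{5.5}$$

*Step 2: the marked indices control the length.* By (5.3), the $s_j$ decrease, and

$$s_j\le\frac{e_j^2}{c_*}\Big(\frac1{s_{j+1}}-\frac1{s_j}\Big)\quad(j<T-1),\qquad s_j\le\frac{e_j^2}{c_*s_j}\quad(j\le T-1).$$

Divide $0,\dots,T-1$ into consecutive intervals, each ending at its only marked index. On the interval ending at $k$ we have $e_j\le e_k/\theta$. Use the first estimate for $j<k$ and the second for $j=k$. The $s_j$ in this interval then sum to at most

$$\frac{2e_k^2}{c_*\theta^2s_k}\le\frac{d_k}\sigma.$$

Hence the $d_k$ of the marked indices sum to at least $\sigma L$.

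*Step 3: the length bound.* Let $D:=\max_{k<T}\|x^k-z\|$. By (5.5) with $y=z$, we have $d_k\le2D$. Apply Lemma 3.1 to the marked iterates, with $\tau_k:=\sum_{j<k}s_j$. It gives $cL\le4D$.

On the other hand, (4.5) with $y=z$ and (4.2) give

$$\langle w(x^k),x^k-z\rangle\ge\tfrac12s_k^2-\varepsilon s_k\|x^k-z\|.$$

It follows that $\|x^{k+1}-z\|\le\|x^k-z\|+\varepsilon s_k$, so $D\le\|x^0-z\|+\varepsilon L$. Since $\varepsilon=c/8$,

$$L\le\frac8c\|x^0-z\|.$$

If $x^0$ is close enough to $z$, this puts $x^T$ in $U$. By induction, the sequence stays in $U$ and satisfies the length bound with $C=8/c$.

The $s_k$ are nonincreasing and summable, so $s_k=o(1/k)$. Since $d_{S_i}(A_ix)\le\|(Gv(x))_i\|$, inequality (4.3) gives $f(x^k)\le Ke_k^2\le Ks_k$. This proves the rate and shows that the limit is a solution.

Finally, iterate (5.2) along two such sequences $\{x^k\}$ and $\{y^k\}$. The product of the factors $1+K(s(x^k)+s(y^k))$ is uniformly bounded by the length estimate. Hence the limit is Lipschitz in the starting point. □

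**Remark 5.3** Convexifiability was used only through (4.6)–(4.8). Suppose that all $A_i=I$ and that the sets are geodesically convex near $z$ for one smooth Riemannian metric. Then these three properties hold with $E_i(x,h)=E(x,h):=\exp_x^{-1}(x+h)-h$. So this assumption can replace convexifiability in Theorems 4.3 and 5.2, with the projections still Euclidean.

**Remark 5.4** Theorem 5.2 concerns exact steps in a fixed order and a single convexifiable system. We make no claim about the cyclic algorithm on unions. Our constants grow rapidly with $n$, and we do not claim that the exponent in (1.2) is optimal.
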